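\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BT}{\mathcal{Z}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bt}{\bm{t}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\uh}{{\upharpoonright}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\fr}{frac}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{examp}[theorem]{Example}

\title{Blowup Times of Algorithmically Random Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask \emph{at which times} an algorithmically random trajectory of a continuous-time Markov chain can blow up, i.e., complete infinitely many jumps. For a computable pure birth chain with finite mean blowup time $m$, we prove that the complexity of these times is governed by the complexity of $m$. The blowup times of random trajectories are all Martin-L\"of random if and only if $m$ is $K$-trivial. They include a computable real if and only if $m$ is Martin-L\"of random, and then they include every positive computable real. Their effective Hausdorff dimensions fill exactly the interval $[1-\Dim(m),1]$, and their effective packing dimensions fill exactly $[1-\dim(m),1]$.

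We then construct a stochastic chemical reaction network, with all rate constants equal to $1$ and at most three reactant molecules per reaction, in which every random trajectory blows up and \emph{every} positive real number is the blowup time of some random trajectory.
\end{abstract}

\section{Introduction}

Stochastic chemical reaction networks can simulate arbitrary computations \cite{SCWB}. They can also \emph{blow up}, performing infinitely many reactions in a finite amount of time \cite{ACKK}. Both phenomena belong to the theory of continuous-time Markov chains (CTMCs), of which these networks are examples.

Informally, a trajectory of a CTMC is a sequence of states together with the sojourn times $t_0,t_1,\ldots$ spent in them. Its \emph{blowup time} is $\zeta=t_0+t_1+\cdots$. Huang, Lutz, Lutz, and Migunov \cite{HLLM} defined algorithmic randomness for individual trajectories. Their aim was Kolmogorov's program, in which a law that holds for almost every trajectory is strengthened to one that holds for every random trajectory. Their first application was that $\zeta=\infty$ on every random trajectory of a reaction network along which the molecular counts are bounded.

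In this paper we study the random trajectories that do blow up, and we ask \emph{when} they do so. The finite values of $\zeta$ have an absolutely continuous distribution. So it is almost surely true that a trajectory does not blow up at exactly time $1$, and that its blowup time, if finite, is a Martin-L\"of random real. Our main contribution is to determine exactly which computable pure birth chains obey these two laws on every random trajectory. The answer depends only on the \emph{mean} blowup time $m$, and the dependence runs in an unexpected direction: the more random $m$ is, the less random an individual blowup time can be. When $m$ is finite, the first law fails exactly if $m$ is random, and the second holds exactly if $m$ is $K$-trivial.

We also show that Kolmogorov's program can fail completely for blowup times. There is a finite reaction network whose blowup time is almost surely finite and has a bounded density, but whose random trajectories blow up at all positive real times. For this network, no nontrivial restriction on the value of $\zeta$ holds on every random trajectory.

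These effects are possible because $\zeta$ can in general only be approximated from below. Hoyrup and Rojas \cite{HR1,HR2} showed that such a function preserves randomness when its integral is computable, and that theory covers birth chains with computable mean. Our results cover every finite mean. The best studied semicomputable function with a noncomputable integral is the relativized halting probability \cite{DHMN}, which we build into our network. A question similar to ours, on the times at which random Brownian paths vanish, was studied by Allen, Bienvenu, and Slaman \cite{ABS}.

The closest earlier work concerns the cancellation of randomness by addition. Kuyper and Miller \cite{KM} proved that symmetric difference with a set preserves Martin-L\"of randomness if and only if the set is $K$-trivial. Dougherty, Lutz, Mauldin, and Teutsch \cite{DLMT} found how far the dimension of a given random real can be lowered by adding a point of the Cantor set. Our dimension formulas exchange Hausdorff and packing dimensions, as do the formulas of Keleti and M\'ath\'e \cite{KeMa} for additive complements.

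We proceed as follows. Section~\ref{sec:prelim} reviews random reals and random trajectories. Section~\ref{sec:mean} proves that the complexities of the first $n$ bits of $\zeta$ and of $m$ must together be at least about $n$. It also shows that a typical sum $t_1+t_2+\cdots$ is about as complex as $m$, even when all of its terms are known. Section~\ref{sec:transl} proves two lemmas on adding a random real to a fixed real. Section~\ref{sec:birth} combines these tools to obtain the three theorems on birth chains. It also addresses the question of \emph{how much} randomness is needed, which is emphasized in \cite{HLLM}. A random trajectory with a computable blowup time must compute the halting problem, while even weak $2$-randomness does not ensure a random blowup time. Section~\ref{sec:crn} constructs the reaction network.

\section{Random trajectories and blowup times}\label{sec:prelim}

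\subsection{Random reals}

Throughout, \emph{random} means Martin-L\"of random, $K$ is prefix-free Kolmogorov complexity, $U$ is the underlying universal oracle machine, and logarithms are in base $2$. For a real $x$ we write $x\uh n=2^{-n}\lfloor 2^nx\rfloor$. When $x\uh n$ is an argument of $K$, it stands for the pair $(n,x\uh n)$. A real $x$ is \emph{$K$-trivial} if $K(x\uh n)\le K(n)+O(1)$. Its effective Hausdorff and packing dimensions are
\[\dim(x)=\liminf_{n\to\infty}\frac{K(x\uh n)}{n},\qquad \Dim(x)=\limsup_{n\to\infty}\frac{K(x\uh n)}{n}.\]
A point is \emph{weakly $2$-random} if it lies in no $\Pi^0_2$ set of measure $0$. Such a point is random. We write $|E|$ for the Lebesgue measure of a set $E$ of reals.

We use the following standard facts and their relativizations; see \cite{DH}.
\begin{enumerate}
\item[(R1)] A real $x$ is random if and only if $K(x\uh n)\ge n-O(1)$. A random real lies in only finitely many members of any \emph{Solovay test}, i.e., any uniformly effectively open sequence of sets with summable measures.
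\item[(R2)] A nonnegative lower semicomputable function with finite integral is finite at every random point. There is such a function, with integral at most $1$ and defined uniformly in the oracle, that is infinite at all other points. We call it the \emph{universal integral test}.
\item[(R3)] If $g\ge0$ is lower semicomputable and $\sum_u g(u)<\infty$, then $K(u)\le-\log g(u)+O(1)$. The same holds for $K(u\mid v)$ and $g(u,v)$, if the sums over $u$ are bounded uniformly in $v$.
\item[(R4)] $K(u,v)=K(u)+K(v\mid u,K(u))+O(1)$.
\item[(R5)] If $y$ is $K$-trivial, then every random real is random relative to $y$ \cite{Nies}.
\end{enumerate}

\begin{observation}\label{obs:ae}
Let $x$ be a real that is random relative to $A$, and let $\nu$ be an $A$-computable probability measure on sequences. Then $x$ is random relative to $A\oplus Y$ for $\nu$-almost every $Y$.
\end{observation}

To see this, average the universal integral test relative to $A\oplus Y$ over $Y$. By (R2), the average is finite at $x$.

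\subsection{Random trajectories}

A CTMC is \emph{computable} if its initial distribution, its transition rates, and the total rates $\lambda_q$ out of its states $q$ are computable, and it is decidable which of these numbers are zero. A trajectory that reaches a terminal state does not blow up. We therefore consider only trajectories $\btau=(\bq,\bt)$ in which $\bq=(q_0,q_1,\ldots)$ is an infinite sequence of nonterminal states. Given $\bq$, the sojourn times $\bt=(t_0,t_1,\ldots)$ are independent, and $t_i$ is exponential with rate $\lambda_i=\lambda_{q_i}$. We put
\[\zeta(\btau)=\sum_{i\ge0}t_i,\qquad m(\bq)=\sum_{i\ge0}\frac1{\lambda_i}.\]
The object of this paper is the set
\[\BT(C)=\{\zeta(\btau)\mid \btau\text{ is a random trajectory of }C\text{ and }\zeta(\btau)<\infty\}.\]

As in \cite{HLLM}, a sojourn time $t_i$ is encoded by the binary expansion of $1-e^{-\lambda_it_i}$. A sequence of sojourn times thus becomes an array of independent fair bits, and this array is what we mean when we use the sequence as an oracle. By \cite[sections 3 and 6]{HLLM}, the martingale definitions of randomness given there agree with Martin-L\"of's definition, and $(\bq,\bt)$ is random if and only if $\bq$ is random and $\bt$ is random relative to $\bq$.

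Write $\bt'=(t_1,t_2,\ldots)$. The map $t\mapsto1-e^{-\lambda_0t}$ is computable and locally bi-Lipschitz, so van Lambalgen's theorem gives the following.

\begin{observation}\label{obs:split}
A trajectory $(\bq,\bt)$ of a computable CTMC is random if and only if $\bq$ is random, $\bt'$ is random relative to $\bq$, and $t_0$ is a positive real that is random relative to $\bq\oplus\bt'$.
\end{observation}

Given $\bq$, the function $\zeta$ is lower semicomputable and has mean $m(\bq)$. Hence (R2) gives the following.

\begin{observation}\label{obs:finite}
If $(\bq,\bt)$ is a random trajectory of a computable CTMC and $m(\bq)<\infty$, then $\zeta(\bq,\bt)<\infty$.
\end{observation}

A \emph{(pure) birth chain} is a CTMC on $\N$ that starts at $0$ and jumps from $i$ to $i+1$ at rate $\lambda_i>0$. Its only state sequence $\bq$ is both computable and random, and $m=m(\bq)$ is its \emph{mean}. If a computable birth chain has $m=\infty$, then each set $\{\zeta\le k\}$ is effectively closed and null \cite[section 2.3]{Norris}, so no random trajectory blows up. We therefore assume that $m$ is finite.

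When a state sequence with $m=m(\bq)<\infty$ is fixed, we write $a_i=1/\lambda_i$ and, for $s\ge1$,
\begin{align*}
m_s&=\sum_{0\le i<s}a_i, & r_s&=m-m_s,\\
S&=\sum_{i\ge1}t_i,\qquad S_s=\sum_{1\le i<s}t_i, & T_s&=\sum_{i\ge s}t_i.
\end{align*}
Thus $\zeta=t_0+S$ and $\E\,T_s=r_s$. We note that
\begin{equation}\label{eq:support}
\Pr(S<z)>0\quad\text{for every }z>0.
\end{equation}
Indeed, if $r_s<z/4$, then the independent events $S_s<z/2$ and $T_s<z/2$ both have positive probability.

\section{Kolmogorov complexity and the mean blowup time}\label{sec:mean}

In this section, $C$ is a computable birth chain with finite mean $m$. Every restriction on $\BT(C)$ that we prove comes from the following inequality.

\begin{lemma}\label{lem:ineq}
Every $z\in\BT(C)$ satisfies
\[K(z\uh n)+K(m\uh n)\ge n+K(n)-O(1).\]
\end{lemma}

\begin{proof}
For $n\in\N$ and $y,w\in2^{-n}\Z$ we define an effectively open set $G_{n,y,w}$ of trajectories. Here $y$ is a guess for $m\uh n$ and $w$ is a guess for $\zeta\uh n$. Search for an $s\ge1$ with $m_s>y-2^{-n}$. If none is found, the set is empty. Otherwise, let
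\[I=\{i\ge s\mid m_{i+1}-m_s<2^{1-n}\},\qquad H=\sum_{i<s}t_i,\qquad T=\sum_{i\in I}t_i.\]
The set $I$ is computably enumerable (c.e.), so $T$ is lower semicomputable, and $\E\,T\le2^{1-n}$. Define
\[G_{n,y,w}=\{\btau\mid H<w+2^{-n}\text{ and }H+T>w-2^{-n}\}.\]
Given $\bt'$, this event confines $t_0$ to an interval of length $T+2^{1-n}$. The density of $t_0$ is at most $\lambda_0$, so $\Pr(G_{n,y,w})\le4\lambda_02^{-n}$. It follows that
\[\sum_{n,y,w}2^{\,n-K(n,y,w)}\,\mathbf 1_{G_{n,y,w}}\]
is lower semicomputable with integral at most $4\lambda_0$.

Let $\btau$ be random with $\zeta(\btau)=z$. If $y=m\uh n$, then the search succeeds and $r_s<2^{1-n}$, so $H+T=z$. Hence $\btau\in G_{n,m\uh n,z\uh n}$ for all $n$, and (R2) gives $K(n,m\uh n,z\uh n)\ge n-O(1)$. On the other hand, (R4) gives
\begin{align*}
K(n,m\uh n,z\uh n)&\le K(n)+K(m\uh n\mid n,K(n))+K(z\uh n\mid n,K(n))+O(1)\\
&=K(m\uh n)+K(z\uh n)-K(n)+O(1).\qedhere
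\end{align*}
\end{proof}

An observer who knows every term of the series $S$ still has to learn how far to sum it. The next lemma says that this costs about as much as learning $m$.

\begin{lemma}\label{lem:tail}
There is a constant $c$ such that, for all $n\in\N$ and $k\ge1$,
\[\Pr\Big(\big|K^{\bt'}(S\uh n)-K(m\uh n)\big|>3k+c\Big)\le c\,2^{-k}.\]
\end{lemma}

\begin{proof}
Put $\eta=2^{1-n}$. From $m\uh n$ we can find an $s\ge1$ with $r_s<\eta$. By Markov's inequality, $T_s<2^k\eta$ except with probability $2^{-k}$. In that case $S\uh n$ lies within $O(2^k)$ steps of length $2^{-n}$ from $S_s$, and $\bt'$ computes $S_s$. Therefore
\[K^{\bt'}(S\uh n)\le K(m\uh n)+2k+O(1).\]

Conversely, from $S\uh n$ and $\bt'$ we can find an $s\ge1$ with $T_s<\eta$. We claim that $r_s<2^k\eta$ except with probability $e2^{-k}$. Let $u\ge1$ be the largest index with $r_u\ge2^k\eta$; if there is none, the claim is trivial. If $s\le u$, then $T_u<\eta$, and
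\[\Pr(T_u<\eta)\le e\,\E\,e^{-T_u/\eta}=e\prod_{i\ge u}\Big(1+\frac{a_i}{\eta}\Big)^{-1}\le\frac{e\eta}{r_u}\le e2^{-k}.\]
This proves the claim. When $r_s<2^k\eta$, we recover $m\uh n$ from $m_s$ with $2k+O(1)$ more bits, so
\[K^{\bt'}(m\uh n)\le K^{\bt'}(S\uh n)+2k+O(1).\]
Finally, the function $v\mapsto\E\,2^{-K^{\bt'}(v)}$ is lower semicomputable with sum at most $1$, so it is $O(2^{-K(v)})$ by (R3). By Markov's inequality, $K^{\bt'}(m\uh n)\ge K(m\uh n)-k$ except with probability $O(2^{-k})$.
\end{proof}

\section{Translates of random reals}\label{sec:transl}

Once $\bt'$ is fixed, Observation~\ref{obs:split} lets us choose $t_0$ to be any positive real that is random relative to $\bt'$. In this section we study how simple this choice can make $S+t_0$. No chain is involved here: $S$ is an arbitrary real and $B$ is an arbitrary oracle. Integer translations affect none of the statements, so in the proofs we assume that $S\in[0,1)$.

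\subsection{Analog of the Kuyper--Miller theorem for real addition}

The next lemma is modeled on the theorem of Kuyper and Miller \cite{KM}. We need real addition in place of symmetric difference, and we need the sum to fail a test that has no access to the oracle. Quadratic phases supply tests whose translates are nearly independent.

\begin{lemma}\label{lem:KM}
If $K^B(S\uh n)-K(n)$ is not bounded above, then there is an $x\in(0,1)$, weakly $2$-random relative to $B$, such that $S+x$ is not random.
\end{lemma}

\begin{proof}
Enumerate without repetition the programs $p_0,p_1,\ldots$ on which $U$ halts with the empty oracle. Let $n_i\in\N$ be the output of $p_i$, and put $\delta_i=2^{-|p_i|}$ and $N_i=\sum_{j\le i}2^{n_j}$. For positive integers $M_i$ to be chosen and $u\in[0,1]$, define
\[E_i(u)=\{x\in[0,1]\mid 0<\fr(M_i(x+u)^2)<\delta_i\},\qquad f_{i,u}=\mathbf 1_{E_i(u)}-\delta_i,\]
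where $\fr$ is the fractional part. We choose the $M_i$ recursively so that, for all $u,v\in[0,1]$,
\begin{align}
|E_i(u)|&<2\delta_i,\label{eq:small}\\
\Big|\int_0^1f_{i,u}f_{j,v}\Big|&<2^{-i}N_i^{-2}\quad\text{if }j<i,\text{ or if }j=i\text{ and }|u-v|\ge2^{-n_i}.\label{eq:orth}
\end{align}

Every sufficiently large $M_i$ works. To see this, let $(k,\ell)\ne(0,0)$ be a pair of integers, and consider $\varphi(x)=M_i(k(x+u)^2+\ell(x+v)^2)$. If $k+\ell\ne0$, then $|\varphi''|\ge2M_i$. If $k+\ell=0$ and $|u-v|\ge2^{-n_i}$, then $\varphi$ is linear with $|\varphi'|\ge2^{1-n_i}M_i$. In both cases van der Corput's estimate shows that $\int_Je^{2\pi\mathrm{i}\varphi}\to0$ as $M_i\to\infty$, uniformly in $u$, $v$, and the interval $J\subseteq[0,1]$. Approximating indicator functions from above and below by trigonometric polynomials, we obtain the uniform limits
\[|E_i(u)\cap J|\to\delta_i|J|,\qquad |E_i(u)\cap E_i(v)|\to\delta_i^2\quad(|u-v|\ge2^{-n_i}).\]
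For $j<i$, the function $f_{j,v}$ is a step function whose number of steps is bounded in terms of $M_j$. So these limits imply \eqref{eq:small} and \eqref{eq:orth} for large $M_i$. The left-hand sides are computable continuous functions of $(u,v)$, and their maxima over the stated ranges are computable. A suitable $M_i$ can therefore be found by search.

By \eqref{eq:small} with $u=0$ and $u=1$, the sets
\[V_i=\{y\in(0,2)\mid0<\fr(M_iy^2)<\delta_i\}\]
satisfy $|V_i|<4\delta_i$. Hence they form a Solovay test.

Call a set $P\subseteq[\frac14,\frac34]$ a \emph{condition} if it is effectively closed relative to $B$ and $|P|>0$. We claim that every condition $P$ satisfies $|P\cap E_i(S)|>0$ for infinitely many $i$.

Suppose that $P$ does not, and fix a rational $\gamma$ with $0<\gamma\le|P|$. Call a pair $(i,y)$ with $y\in2^{-n_i}\Z\cap[0,1)$ a \emph{candidate} if some rational \emph{witness} $u\in[y,y+2^{-n_i})$ satisfies
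\[|P\cap E_i(u)|<\gamma\delta_i/2.\]
The left-hand side is upper semicomputable relative to $B$, so the set of candidates is c.e.\ relative to $B$. By continuity in $u$, the pair $(i,S\uh n_i)$ is a candidate for all large $i$.

Take any finite family of candidates $(i,y)$ in which the integers $2^{n_i}y$ all have the same parity, and choose a witness $u$ for each. Witnesses of distinct candidates with the same $i$ are at least $2^{-n_i}$ apart. Let $g$ be the sum of the functions $f_{i,u}$ over the family, and let $D$ be the corresponding sum of the $\delta_i$. Then $\int_Pg\le-\gamma D/2$. In the expansion of $\int_0^1g^2$, each diagonal term is at most $3\delta_i$ by \eqref{eq:small}. At most $N_i^2$ off-diagonal terms have larger index $i$, so by \eqref{eq:orth} the off-diagonal terms total at most $2$. The Cauchy--Schwarz inequality gives
\[\gamma^2D^2/4\le3D+2.\]
Thus $D$ is bounded, and the sum of $\delta_i$ over all candidates is finite. By (R3), every candidate satisfies $K^B(i,y)\le|p_i|+O(1)$. Taking $p_i$ to be a shortest program for $n$ gives $K^B(S\uh n)\le K(n)+O(1)$. This contradicts the hypothesis and proves the claim.

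We now build a decreasing sequence of conditions by alternating two steps. In the first, we use the claim to pick a new $i$ with $|P\cap E_i(S)|>0$. As $E_i(S)$ is relatively open, it contains a closed rational interval $J$ with $|P\cap J|>0$, and we replace $P$ by $P\cap J$. In the second, we take the next null set that is $\Pi^0_2$ relative to $B$. We cover its part in $[0,1]$ by a set of measure less than $|P|$ that is effectively open relative to $B$, and we remove this open set from $P$.

By compactness, some $x$ lies in all these conditions. It is weakly $2$-random relative to $B$, and $S+x\in V_i$ for infinitely many $i$.
\end{proof}

\subsection{Cancelling a prescribed amount of complexity}

We next show that adding a random real can cancel any given fraction of the complexity of $S$, at all precisions simultaneously. As in \cite{DLMT}, we work block by block with sparse sets of digits. Those authors fix the random real and use Lorentz's additive complements. We must choose the random real, so we use sets with small Fourier coefficients, which a routine probabilistic argument provides. Write $\Gamma_j=\Z/2^j\Z$.

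\begin{lemma}\label{lem:sampler}
Given $j\ge1$ and $0\le d\le j$, one can compute a set $W(j,d)\subseteq\Gamma_j$, with between $2^d$ and $300j2^d$ elements, that has the following property. If $\Sigma\subseteq\Gamma_j$ has at most $2^j/j^2$ elements, then at most $j^22^{j-d}$ elements $y\in\Gamma_j$ satisfy
\[\Pr_{w\in W(j,d)}(w-y\in\Sigma)>2/j^2,\]
where $w$ is uniformly distributed. If $d=j$, then no $y$ does.
\end{lemma}

\begin{proof}
We first find a set $W$ of the required size on which every nontrivial character of $\Gamma_j$ has average less than $2^{-d/2}$ in absolute value. Let $M=240j2^d$. If $M\ge2^j$, take $W=\Gamma_j$; this also settles the case $d=j$.

Otherwise, put each element into $W$ independently with probability $M2^{-j}$, and let $\Delta=M2^{-d/2}/4$. By Bernstein's inequality, the real or imaginary part of a character sum over $W$ deviates from its mean by more than $\Delta$ with probability at most $2e^{-\Delta^2/(3M)}=2e^{-5j}$. Since $4\cdot2^je^{-5j}<1$, some $W$ has no such deviation for any character. The trivial character shows that $3M/4\le\#W\le5M/4$. Every other character has average at most $\sqrt2\Delta/(3M/4)<2^{-d/2}$ in absolute value. A suitable $W$ can now be found by search.

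Let $\psi(y)$ be the probability in the statement. By Parseval's identity,
\[\sum_{y\in\Gamma_j}\big(\psi(y)-2^{-j}\#\Sigma\big)^2\le2^{-d}\,\#\Sigma\le2^{j-d}/j^2.\]
Each $y$ with $\psi(y)>2/j^2$ contributes more than $j^{-4}$ to this sum.
\end{proof}

We also use a theorem of Greenberg, Miller, Shen, and Westrick \cite[Theorem 1.7]{GMSW}, relativized to $B$. It says that every binary sequence of effective Hausdorff dimension $1$ relative to $B$ agrees, outside a set of positions of density $0$, with a sequence that is random relative to $B$.

\begin{lemma}\label{lem:cancel}
For every $\theta\in[0,1]$ there is an $x\in(0,1)$, random relative to $B$, such that
\[K((S+x)\uh n)=n-\theta K^B(S\uh n)+o(n).\]
\end{lemma}

\begin{proof}
Cut the binary expansion of $S$ into blocks $y_1,y_2,\ldots$, where $y_j$ has length $j$ and is regarded as an element of $\Gamma_j$. Let $n_j=j(j+1)/2$, and write $y_{<j}$ and $y_{\le j}$ for initial sequences of blocks. For any blocks $u_i\in\Gamma_i$, repeated use of (R4) gives
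\begin{equation}\label{eq:chain}
K^B(u_{\le j})=\sum_{i\le j}K^B(u_i\mid u_{<i})+O(j\log j).
\end{equation}
Define recursively
\[\kappa_j=K^B(y_j\mid y_{<j},d_{<j}),\qquad d_j=\min\big\{j,\max\{0,\lceil j-\theta\kappa_j+6\log j\rceil\}\big\}.\]
Then $\sum_{i\le j}\kappa_i=K^B(S\uh n_j)+O(j\log j)$. The upper bound on this sum follows from \eqref{eq:chain}. The lower bound holds because $y_{\le j}$ is described by $d_{\le j}$ together with programs of lengths $\kappa_1,\ldots,\kappa_j$. Since $0\le\kappa_i\le i+O(1)$, it follows that
\begin{equation}\label{eq:sumd}
\sum_{i\le j}d_i=n_j-\theta K^B(S\uh n_j)+O(j\log j).
\end{equation}

Choose $w_j\in W(j,d_j)$ uniformly and independently. Let $x_j=w_j-y_j\in\Gamma_j$, and let $\tilde x$ be the real with blocks $x_1,x_2,\ldots$. We first show that, almost surely, $\tilde x$ has dimension $1$ relative to $B$.

Put $h_j=(y_{<j},d_{<j},w_{<j})$. The distribution of $w_{<j}$ is computable from $d_{<j}$. So $y\mapsto\E\,2^{-K^B(y\mid h_j)}$ is lower semicomputable relative to $B$, uniformly in $(y_{<j},d_{<j})$, and its sum is at most $1$. By (R3), its value at $y_j$ is $O(2^{-\kappa_j})$. Markov's inequality and the Borel--Cantelli lemma show that, almost surely,
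\begin{equation}\label{eq:indep}
K^B(y_j\mid h_j)\ge\kappa_j-2\log j\quad\text{for all large }j.
\end{equation}
Let
\[\Sigma_j=\{u\in\Gamma_j\mid K^B(u\mid h_j)<j-2\log j\},\]
which has at most $2^j/j^2$ elements. Let $Y_j$ be the set of exceptional $y$ in Lemma~\ref{lem:sampler} for $\Sigma_j$ and $W(j,d_j)$. If $d_j=j$, then $Y_j$ is empty. If $d_j<j$, then $d_j\ge j-\kappa_j+6\log j$. The set $Y_j$ can be enumerated from $B$, $h_j$, and $d_j$, so in this case every $y\in Y_j$ satisfies
\[K^B(y\mid h_j)\le j-d_j+3\log j+O(1)\le\kappa_j-3\log j+O(1).\]
By \eqref{eq:indep}, almost surely $y_j\notin Y_j$ for all large $j$.

Conditioning on $w_{<j}$ shows that $\Pr(y_j\notin Y_j\text{ and }x_j\in\Sigma_j)\le2/j^2$. Hence, almost surely, $x_j\notin\Sigma_j$ for all large $j$. As $h_j$ determines $x_{<j}$, we then have $K^B(x_j\mid x_{<j})\ge j-O(\log j)$. By \eqref{eq:chain}, $\tilde x$ has dimension $1$ relative to $B$.

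Next, almost surely,
\[K(w_{\le j})=\sum_{i\le j}d_i+O(j\log j).\]
For the upper bound, describe each $d_i$ and the position of $w_i$ in $W(i,d_i)$; no oracle is needed. For the lower bound, note that $w_{\le j}$ is uniform on a set of at least $2^{d_1+\cdots+d_j}$ elements, and apply counting and the Borel--Cantelli lemma.

Fix an outcome with both almost sure properties. As integers, $x_i+y_i$ is either $w_i$ or $w_i+2^i$. So $(S+\tilde x)\uh n_j$ and $w_{\le j}$ determine each other given $O(j)$ bits that record the carries. By \eqref{eq:sumd} and the fact that $n_{j+1}-n_j=o(n_j)$,
\[K((S+\tilde x)\uh n)=n-\theta K^B(S\uh n)+o(n).\]

Finally, let $x$ be random relative to $B$ and differ from $\tilde x$ on a set of binary positions of density $0$. The differences among the first $n$ positions, with their signs, can be described in $o(n)$ bits. Therefore $K((S+x)\uh n)=K((S+\tilde x)\uh n)+o(n)$.
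\end{proof}

\section{Blowup times in birth chains}\label{sec:birth}

\subsection{Random blowup times}

\begin{theorem}\label{thm:trivial}
Let $C$ be a computable birth chain with finite mean $m$. The following are equivalent.
\begin{enumerate}
\item $m$ is $K$-trivial.
\item $\BT(C)$ is the set of all positive random reals.
\item Every random trajectory of $C$ has a random blowup time.
\item Every weakly $2$-random trajectory of $C$ has a random blowup time.
\end{enumerate}
\end{theorem}

\begin{proof}
(1 $\implies$ 2)\quad By Lemma~\ref{lem:ineq} and (R1), every element of $\BT(C)$ is random. Conversely, let $z>0$ be random. By (R5) and Observation~\ref{obs:ae}, $z$ is random relative to $m\oplus\bt'$ for almost every $\bt'$.

From $m$ we can compute indices $s(n)$ with $r_{s(n)}<4^{-n}$. Almost surely $T_{s(n)}<2^{-n}$ for all large $n$, and then $m\oplus\bt'$ computes $S$. By \eqref{eq:support}, we can choose a random $\bt'$ that has both almost sure properties and satisfies $S<z$. Then $t_0=z-S$ is positive and random relative to $\bt'$, so $z\in\BT(C)$ by Observation~\ref{obs:split}.

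(2 $\implies$ 3 $\implies$ 4)\quad These follow from Observation~\ref{obs:finite} and the definitions.

(4 $\implies$ 1)\quad Suppose that $m$ is not $K$-trivial. Choose $n_k$ with $K(m\uh n_k)\ge K(n_k)+4k$. By Lemma~\ref{lem:tail} and the Borel--Cantelli lemma, almost every $\bt'$ satisfies
\[K^{\bt'}(S\uh n_k)-K(n_k)\to\infty.\]
By Fubini's theorem, almost every $\bt'$ also has the property that each null $\Pi^0_2$ set of trajectories has a null section at $\bt'$. Fix a $\bt'$ with both properties, and let $t_0$ be the real given by Lemma~\ref{lem:KM} with $B=\bt'$. The sections are $\Pi^0_2$ relative to $\bt'$, so $t_0$ avoids them all. The trajectory is thus weakly $2$-random, and its blowup time $S+t_0$ is not random.
\end{proof}

\subsection{Dimensions of blowup times}

The next theorem shows that Lemma~\ref{lem:ineq} is sharp up to $o(n)$ for every chain to which it applies.

\begin{theorem}\label{thm:dim}
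Let $C$ be a computable birth chain with finite mean $m$. For every $\theta\in[0,1]$ there is a $z\in\BT(C)$ with
\[K(z\uh n)=n-\theta K(m\uh n)+o(n).\]
Moreover,
\begin{align*}
\{\dim(z)\mid z\in\BT(C)\}&=[1-\Dim(m),\,1],\\
\{\Dim(z)\mid z\in\BT(C)\}&=[1-\dim(m),\,1].
\end{align*}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tail} with $k=\lceil2\log(n+2)\rceil$. By the Borel--Cantelli lemma, there is a random $\bt'$ with $S<\infty$ and $K^{\bt'}(S\uh n)=K(m\uh n)+O(\log n)$. Let $t_0$ be the real given by Lemma~\ref{lem:cancel} with $B=\bt'$. Then $z=S+t_0$ has the required complexity, and it lies in $\BT(C)$ by Observation~\ref{obs:split}.

This $z$ has $\dim(z)=1-\theta\Dim(m)$ and $\Dim(z)=1-\theta\dim(m)$, so every point of the two intervals is attained. No smaller value is attained, because Lemma~\ref{lem:ineq} gives $K(z\uh n)\ge n-K(m\uh n)-O(1)$ for all $z\in\BT(C)$.
\end{proof}

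\subsection{Computable blowup times}

We now arrange for blowup at a time given in advance. We state the lemma for general chains, since it is also needed in section~\ref{sec:crn}. Its proof adds an averaging step to the index set criterion of Bienvenu and Shen \cite[Theorem 12]{BS} for randomness of the sum of a series.

\begin{lemma}\label{lem:prescribe}
Let $\bq$ be an infinite random state sequence of a computable CTMC, and let $z>0$. If $m(\bq)$ is finite and random relative to $\bq\oplus z$, then some random trajectory with state sequence $\bq$ blows up at time $z$.
\end{lemma}

\begin{proof}
Let $A=\bq\oplus z$. We claim that, for almost every $\bt'$, the sum $S$ is random relative to $A\oplus\bt'$. Given the claim, \eqref{eq:support} lets us choose such a $\bt'$ that is random relative to $\bq$ and has $S<z$. Then $t_0=z-S$ is positive and random relative to $A\oplus\bt'$, and Observation~\ref{obs:split} completes the proof.

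Suppose that the claim fails with probability greater than some rational $\varepsilon>0$. Let $(O_k(\bt'))_{k\in\N}$ be a universal Martin-L\"of test on the reals relative to $A\oplus\bt'$, defined uniformly in $\bt'$, with $|O_k(\bt')|\le2^{-k}$. Put
\[I_k(\bt')=\{i\ge1\mid[S_i,S_{i+1}]\subseteq O_k(\bt')\}.\]
These sets are uniformly c.e.\ relative to $A\oplus\bt'$, and
\begin{equation}\label{eq:cover}
\sum_{i\in I_k(\bt')}t_i\le2^{-k}.
\end{equation}
If $S$ is finite and not random relative to $A\oplus\bt'$, then every $I_k(\bt')$ is cofinite. Now let
\[J_k=\{i\ge1\mid\Pr(i\in I_k(\bt'))>\varepsilon\}.\]
The sets $J_k$ are uniformly c.e.\ relative to $A$, and they are cofinite by Fatou's lemma. Since $\Pr(t_i\le\varepsilon a_i/2)\le\varepsilon/2$, the integral of $t_i$ over any event of probability greater than $\varepsilon$ is at least $\varepsilon^2a_i/4$. Taking expectations in \eqref{eq:cover} therefore gives
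\[\sum_{i\in J_k}a_i\le4\varepsilon^{-2}2^{-k}.\]

Let $V_k$ be the union of the intervals $(m_s,\,2m_u-m_s)$ over all $s<u$ with $\{s,\ldots,u-1\}\subseteq J_k$. Consider a maximal run of consecutive elements of $J_k$ that starts at $s_0$ and over which the $a_i$ sum to $\ell$. All the intervals arising from this run lie in $(m_{s_0},m_{s_0}+2\ell)$. Hence $|V_k|\le8\varepsilon^{-2}2^{-k}$. Since $J_k$ is cofinite, $m(\bq)\in V_k$. The $V_k$ are uniformly effectively open relative to $A$, so $m(\bq)$ is not random relative to $A$. This is a contradiction.
\end{proof}

The resulting theorem is a counterpart of Theorem~\ref{thm:trivial} in which $K$-triviality and randomness exchange roles.

\begin{theorem}\label{thm:omega}
Let $C$ be a computable birth chain with finite mean $m$. The following are equivalent.
\begin{enumerate}
\item $m$ is random.
\item $\BT(C)$ contains every positive $K$-trivial real, and hence every positive computable real.
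\item Some random trajectory of $C$ blows up at exactly time $1$.
\item $\BT(C)$ contains a $K$-trivial real.
\end{enumerate}
\end{theorem}

\begin{proof}
If $m$ is random and $z>0$ is $K$-trivial, then $m$ is random relative to $z$ by (R5), so $z\in\BT(C)$ by Lemma~\ref{lem:prescribe}. Thus 1 implies 2. Clearly 2 implies 3, and 3 implies 4. If some $z\in\BT(C)$ is $K$-trivial, then Lemma~\ref{lem:ineq} gives $K(m\uh n)\ge n-O(1)$. Thus 4 implies 1.
\end{proof}

Every positive lower semicomputable real is the sum of a computable series of positive rationals, so it is the mean of a computable birth chain. All three cases distinguished by Theorems~\ref{thm:trivial} and~\ref{thm:omega} therefore occur.

\begin{examp}
If $\lambda_i=(i+1)^2$, then $m=\pi^2/6$, and $\BT(C)$ is the set of positive random reals. If the binary expansion of $m$ is the characteristic sequence of the halting problem, then $m$ is not $K$-trivial and $\Dim(m)=0$. So every element of $\BT(C)$ has dimension $1$, but some element is not random. If $m$ is Chaitin's halting probability, then $\BT(C)$ contains all positive rationals and reals of every dimension in $[0,1]$.
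\end{examp}

The trajectories in Theorem~\ref{thm:omega}(3) are computationally powerful, and this is so in every chain.

\begin{theorem}\label{thm:halting}
In any computable CTMC, a random trajectory whose blowup time is a computable real computes the halting problem.
\end{theorem}

\begin{proof}
Let $(\bq,\bt)$ be such a trajectory, with blowup time $z$, and let $B=\bq\oplus\bt'$. By Observation~\ref{obs:split}, $S=z-t_0$ is random relative to $B$. We now use the standard argument for lower semicomputable random reals. Whenever a number $k$ enters the halting set at a stage $s\ge1$, enumerate the interval $(S_s,S_s+2^{-k})$. This is a Solovay test relative to $B$, so $S-S_s\ge2^{-k}$ for all but finitely many such pairs $(k,s)$.

The trajectory computes $S$. Given $k$, it can therefore find an $s$ with $S-S_s<2^{-k}$. With finitely many exceptions, $k$ is in the halting set if and only if it has entered by stage $s$.
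\end{proof}

The random sequences that do not compute the halting problem are the \emph{difference random} sequences of Franklin and Ng \cite{FN}. In computable birth chains, difference randomness thus always rules out a computable blowup time. By Theorem~\ref{thm:trivial}, the stronger property of weak $2$-randomness does not always rule out a nonrandom one.

\section{Chemical reaction networks and arbitrary blowup times}\label{sec:crn}

In a birth chain the state sequence carries no information. In a reaction network it can encode the time at which we want the trajectory to blow up, and this lets us apply Lemma~\ref{lem:prescribe} to every $z>0$.

We use stochastic mass-action kinetics in unit volume. A state gives the count of each species. The rate of a reaction is its rate constant multiplied, for each species, by the falling factorial $x(x-1)\cdots(x-r+1)$. Here $x$ is the count of the species and $r$ is its multiplicity among the reactants. A finite network with rate constants $1$ and a fixed initial state is a computable CTMC.

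For $X\in\{0,1\}^\omega$, let $\Omega^X$ be the sum of $2^{-|p|}$ over all programs $p$ on which $U$ halts with oracle $X$. We need three more known facts.
\begin{enumerate}
\item[(R6)] For every $X$, the real $\Omega^X$ is random relative to $X$ \cite{DHMN}.
\item[(R7)] The sum of two lower semicomputable reals is random if one of them is, and this relativizes \cite[section 3]{BS}.
\item[(R8)] Every real is computable from some random sequence \cite{Kucera,Gacs}.
\end{enumerate}

Our network simulates a counter machine with four kinds of instructions. An \emph{increment} adds $1$ to a counter $R$ and goes to instruction $j$. A \emph{test} decrements $R$ and goes to $j$ if $R$ is positive, and otherwise goes to $k$. A \emph{coin toss} goes to one of two distinct instructions $j$ and $k$. A \emph{pause} on $R$ changes no counter and goes to $j$. The \emph{length} of the pause is $1/(r+1)$, where $r$ is the value of $R$.

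\begin{lemma}\label{lem:machine}
There is a counter machine with the following two properties.
\begin{enumerate}
\item From any configuration and with any coin outcomes, the total length of its pauses is finite.
\item From its first instruction, with all counters $0$ and coin outcomes $X\in\{0,1\}^\omega$, it tosses infinitely many coins, and the total length of its pauses is $\Omega^X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enumerate the halting programs of $U$ without repetition, uniformly in the oracle, so that step $s\ge1$ produces at most one program and depends only on the first $s$ oracle bits. For a string $w$, let $g(w)=2^{|p|}$ if step $|w|$ produces $p$ with oracle $w$, and let $g(w)=0$ if it produces nothing. Identify strings with natural numbers by a computable bijection. Counter machines compute all computable functions \cite{Minsky}, so there is a machine with distinguished counters $H$ and $P$ that repeats the following loop.
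\begin{enumerate}
\item[(a)] Clear every counter except $H$.
\item[(b)] Toss a coin and append the outcome to the string $w$ held in $H$.
\item[(c)] Put $g(w)$ in $P$, leaving $w$ in $H$.
\item[(d)] If $P$ is positive, decrement it and then pause on it. Return to (a).
\end{enumerate}
The pause caused by a program $p$ has length $2^{-|p|}$, which gives the second property. From an arbitrary configuration, the machine pauses at most once before it next reaches the start of (a), if it ever does. Suppose that it reaches this point with $w$ in $H$, and that the later coin outcomes are $Y$. Then the later pauses have total length at most $\Omega^{wY}\le1$.
\end{proof}

The simulation uses one control molecule and a zero test that can give a wrong answer, as in Soloveichik, Cook, Winfree, and Bruck \cite{SCWB}. Recovery from finitely many wrong answers was used by Cummings, Doty, and Soloveichik \cite{CDS}. Here we also speed the machine up, so that all of its work outside the pauses takes finite time.

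The network $N$ has a species for each counter, two control species $G_i$ and $L_i$ for each instruction $i$, and two more species $F$ and $D$. For every instruction $i$ it has the reactions
\[G_i+2F\to G_i+3F,\qquad G_i+F\to L_i+F+D,\]
together with the following reactions, according to the kind of instruction.
\[\begin{array}{lll}
\text{increment:}&L_i+F\to G_j+F+R&\\
\text{test:}&L_i+R+F\to G_j+F,\quad&L_i+2D\to G_k+2D\\
\text{coin toss:}&L_i+F\to G_j+F,&L_i+F\to G_k+F\\
\text{pause:}&L_i+R\to G_j+R,&L_i\to G_j
\end{array}\]
All rate constants are $1$. The initial state consists of one molecule of $G_1$, where $1$ is the first instruction, together with one molecule of $D$ and $400$ molecules of $F$. Each reaction has at most three reactant molecules. We do not address networks restricted to two.

\begin{theorem}\label{thm:crn}
The stochastic chemical reaction network $N$ has the following properties.
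\begin{enumerate}
\item Every random trajectory of $N$ blows up, and the distribution of the blowup time has a bounded density.
\item For every real $z>0$, some random trajectory of $N$ blows up at exactly time $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every reachable state has exactly one control molecule and is nonterminal. The network alternates between \emph{growth phases}, during which the control molecule is some $G_i$, and single instructions of the machine. Let $f_0=400$, and for $n\ge1$ let $f_n$ be the count of $F$ when the $n$th instruction is executed. The count of $D$ at that moment is $n+1$.

In a growth phase with $c$ molecules of $F$, the total rate is $c(c-1)+c=c^2$, and the next reaction ends the phase with probability $1/c$. A phase that starts with $f$ molecules therefore ends with exactly $c\ge f$ molecules with probability $(f-1)/(c(c-1))$. These probabilities sum to $1$. Whatever happened before the phase,
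\[\E\Big[\frac1{f_{n+1}+1}\;\Big|\;f_n=f\Big]=\sum_{c\ge f}\frac{f-1}{(c-1)c(c+1)}=\frac1{2f}\le\frac34\cdot\frac1{f+1}.\]
Hence infinitely many instructions are almost surely executed, and
\begin{equation}\label{eq:fuel}
\E[1/f_n]\le(3/4)^n/200.
\end{equation}

An \emph{error} is an occurrence of the second test reaction while the tested counter is positive. Apart from errors, the network follows the machine exactly. Given the past, the $n$th instruction is an error with probability at most $n(n+1)/f_n$. By \eqref{eq:fuel}, the expected number of errors is at most
\begin{equation}\label{eq:errors}
\frac1{200}\sum_{n\ge1}n(n+1)(3/4)^n=\frac{96}{200}<\frac12.
\end{equation}

To prove the first assertion, let $(\bq,\bt)$ be random. If $\bq$ ends in an infinite growth phase, then $m(\bq)$ is finite because $\sum c^{-2}$ converges. Suppose it does not. The number of errors and the sum $\sum_n1/f_n$ are lower semicomputable functions of the state sequence with finite expectations. By (R2), both are finite at $\bq$.

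We bound the contributions to $m(\bq)$. A growth phase that starts with $f_n$ molecules of $F$ contributes at most $\sum_{c\ge f_n}c^{-2}\le2/f_n$. The $n$th instruction contributes at most $1/f_n$ if it is an increment or a coin toss, and at most $1/(n(n+1))$ if it is a test. A pause contributes exactly its length. The lengths of the pauses have a finite sum, by Lemma~\ref{lem:machine}(1) applied after the last error. Thus $m(\bq)<\infty$, and the trajectory blows up by Observation~\ref{obs:finite}. Since the initial state is fixed, $t_0$ is independent of $S$. So $\zeta=t_0+S$ has a density bounded by $\lambda_0$.

To prove the second assertion, let $z>0$. By (R8), there is a random $X\in\{0,1\}^\omega$ that computes $z$. For $Y\in\{0,1\}^\omega$, let $\nu_Y$ be the distribution of the state sequence when the successive coin tosses are decided by the successive bits of $Y$, while all other transitions keep their probabilities. The measure $\nu_Y$ is computable uniformly in $Y$. Its average over uniformly distributed $Y$ is the distribution of the state sequence of $N$.

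Let $\Phi$ be the universal integral test on state sequences of $N$. The function $Y\mapsto\int\Phi\,d\nu_Y$ is lower semicomputable with integral at most $1$, so it is finite at $X$. Hence $\nu_X$-almost every state sequence is random for $N$. By (R6) and Observation~\ref{obs:ae}, $\Omega^X$ is random relative to $X\oplus\bq$ for $\nu_X$-almost every $\bq$. The analysis leading to \eqref{eq:errors} did not depend on the coin outcomes. So, with $\nu_X$-probability greater than $1/2$, the network executes infinitely many instructions and makes no error. Choose a $\bq$ with all of these properties.

By Lemma~\ref{lem:machine}(2), $\bq$ displays every bit of $X$, so $\bq$ computes $X$ and hence $z$. By the same lemma, the pauses contribute exactly $\Omega^X$ to $m(\bq)$. Both $\Omega^X$ and the sum of the remaining terms of $m(\bq)$ are finite and lower semicomputable relative to $\bq$. The first is random relative to $\bq$, so (R7) shows that $m(\bq)$ is random relative to $\bq$, and therefore relative to $\bq\oplus z$. By Lemma~\ref{lem:prescribe}, some random trajectory with state sequence $\bq$ blows up at time $z$.
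\end{proof}

\end{document}
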